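\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Why Doesn't Feedback Help in Bandits with Arm Erasures? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the multi-armed bandit (MAB) problem in which arm requests reach an agent through a channel with erasure probability $\epsilon$, and a lost request leaves the agent on its current arm. Karakas, Hanna, Yang, and Fragouli showed that with $K$ arms and horizon $T$ the worst-case regret is $\Omega(\sqrt{KT}+K/(1-\epsilon))$, even if the learner is told which requests were lost. They obtain the second term through a chain of reductions and quote the first from the literature.

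We give a short proof of the whole bound, including the $\sqrt{KT}$ term, with the explicit constant $1/50$. Both terms are read off a single likelihood ratio. The ratio equals one until the best arm is pulled, which gives the erasure term. Its geometric mean does not depend on the policy, which gives the other term by the inequality of arithmetic and geometric means. No earlier bandit result is used.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a multi-armed bandit (MAB) problem, a learner chooses among $K$ arms for $T$ rounds and sees only the rewards of the arms played. Its performance is measured by the regret, the expected reward lost by not always playing the best arm~\cite{lattimore}. When the arms are played by a remote device, such as a drone or a microrobot, the learner's choices must also survive a communication link.

The \emph{arm erasure} model of Hanna et al.~\cite{hanna23} describes this situation. Each request is lost with probability $\epsilon$, and the agent stays on its current arm until a new request arrives. A learner that never finds out which requests were lost can achieve regret $\tilde O(\sqrt{KT}+K/(1-\epsilon))$~\cite{hanna23}. The main theorem of Karakas et al.~\cite[Thm.~1]{karakas25} is a matching lower bound for a learner that does find out. Hence acknowledgments save at most logarithmic factors.

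The two terms of this bound have different causes, noisy rewards and scarce deliveries, and they have been proved by unrelated arguments on different families of instances. Our question is:

\emph{Can one elementary calculation give both terms?}

It can. Make every arm a fair coin, except for one biased arm at a uniformly random position, and write down the probability of the observed rewards. Each term then follows from this formula in a few lines.

\subsection{Key Contributions}
\begin{itemize}
    \item We prove \cite[Thm.~1]{karakas25} under its original hypotheses, with constant $1/50$. The proof needs one family of instances, one count, and one use of the inequality of arithmetic and geometric means (AM--GM).
    \item The same proof covers a learner that knows all erasures in advance. It also extends to every $\epsilon\in[0,1)$ and $T\ge1$, once the bound is capped at order $T$.
\end{itemize}

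\subsection{Related Work}
The $\Omega(\sqrt{KT})$ bound for a perfect channel is due to Auer et al.~\cite{auer02}. We take from them the family of instances and the comparison with fair coins. Their proof uses the chain rule for Kullback--Leibler (KL) divergence and Pinsker's inequality, and the streamlined proof of Garivier et al.~\cite{garivier} follows the same scheme. Our AM--GM step is the Jensen step behind the Donsker--Varadhan inequality~\cite{dv}, applied to a two-valued function. Averaging over the hidden index before comparing distributions is familiar from Fano-type arguments~\cite{fano}.

For arm erasures, the $\Omega(K/(1-\epsilon))$ term was proved without feedback in~\cite{hanna23} and with feedback in~\cite{karakas25}; a multi-agent model is studied in~\cite{hanna24}. The idea that rare deliveries keep a hidden arm untested comes from~\cite{hanna23,karakas25}. Our comparisons refer to the arXiv version of~\cite{karakas25}, as we have not seen the authors' related journal article~\cite{journal}.

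The closest short argument that we know is due to Guan~\cite[Cor.~7, App.~H.1]{guan}, in a probing model where observations, rather than requests, are erased. It hides a deterministic arm at a random position and counts, round by round, the arms covered along the all-zero transcript. Our count is the analogue of that one. For a different, correlated family, \cite[Sec.~6.3]{guan} also bounds the probability of missing the hidden arm by an inequality linear in the KL divergence. Thus the separate ingredients have precedents. Our contribution is to obtain both terms directly from the same product formula.

\smallskip
\noindent\textbf{Paper Organization.} Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:theory} states the bound, outlines the argument, and compares it with earlier ones. Sec.~\ref{sec:conclusion} discusses extensions. The complete proof is in Appx.~\ref{apx:main}.

\section{Problem Setup}
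\label{sec:model}

\noindent\textbf{System Model.}
We use the model of~\cite{karakas25}. There are $K\ge2$ arms. In round $t\in\{1,\dots,T\}$ the learner requests an arm $a_t$. We write $e_t=1$ if the request is erased and $e_t=0$ if it is delivered. The $e_t$ are independent, with $\mathbb P[e_t=1]=\epsilon<1$.

\noindent\textbf{Agent Operation.}
The agent starts from a uniformly random arm $\tilde a_0$, and in round $t$ pulls
\[
\tilde a_t=\begin{cases}a_t,&\text{if }e_t=0,\\ \tilde a_{t-1},&\text{if }e_t=1.\end{cases}
\]

\noindent\textbf{Erasure Feedback.}
After round $t$ the learner sees $e_t$ and the reward $r_t$. A policy $\pi$ chooses $a_t$ from the earlier observations and a private random seed $U$. We collect all randomness other than the rewards in
\[
\omega=(U,\tilde a_0,e_1,\dots,e_T).
\]

\noindent\textbf{Reward Model.}
An instance $\nu$ assigns to each arm $i$ a distribution on $[0,1]$ with mean $\mu_i$. The law of $\omega$ is the same for all instances. Given $\omega$ and $r_1,\dots,r_{t-1}$, the reward $r_t$ is drawn from the distribution of arm $\tilde a_t$.

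\noindent\textbf{Objective: Regret Minimization.}
The expected regret of $\pi$ on $\nu$, written $\mathbb E[R_T(\pi,\nu)]$ in~\cite[Thm.~1]{karakas25}, is
\[
R_T(\pi,\nu)=\sum_{t=1}^T\mathbb E\Bigl[\max_i\mu_i-\mu_{\tilde a_t}\Bigr].
\]

\section{Lower Bound Analysis}
\label{sec:theory}

\subsection{Lower Bound with Erasure Feedback}

\begin{remark}[Role of feedback]
\label{rem:feedback}
We use only one property of the policy: $\tilde a_t$ is a function of $\omega$ and $r_1,\dots,r_{t-1}$. This holds for deterministic and randomized policies, with or without feedback. It still holds if the learner is shown $\tilde a_0$ and all the erasures before the first round.
\end{remark}

\begin{theorem}
\label{thm:main}
Let $K\ge2$, $\frac12\le\epsilon<1$, and $T\ge\frac{K}{4(1-\epsilon)}$. For every policy $\pi$ with erasure feedback, some $K$-armed instance $\nu$ with Bernoulli rewards satisfies
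\[
R_T(\pi,\nu)\ge\frac1{50}\left(\sqrt{KT}+\frac{K}{1-\epsilon}\right).
\]
\end{theorem}

The four steps below are carried out in full in Appx.~\ref{apx:main}.

\noindent\textit{Proof Sketch.}
\begin{enumerate}
    \item \textit{Write down the likelihood ratio.} Give a random arm $I$ mean $(1+\delta)/2$ and the other arms mean $1/2$. The probability of missing $I$ in round $t$ can be computed with fair coins, provided each outcome is weighted by a product $L_t$ with one factor $1\pm\delta$ for each pull of $I$.
    \item \textit{Count deliveries.} Until $I$ is pulled, the product is empty and the weight is $1$. New arms are reached at rate at most $1-\epsilon$, so even for $\delta=1$ the agent misses $I$ with constant probability for $\Omega(K/(1-\epsilon))$ rounds.
    \item \textit{Apply AM--GM.} For every policy, the geometric mean of $L_t$ is $(1-\delta^2)^{t/(2K)}$. This is close to $1$ when $\delta^2=K/(4T)$, so the weight cannot concentrate on the outcomes where $I$ is hit.
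    \item \textit{Combine.} Keep the worse of the two values of $\delta$.
\end{enumerate}

The restrictions on $\epsilon$ and $T$ can be removed by the same estimates; see Appx.~\ref{apx:all}.

\begin{corollary}
\label{cor:all}
For all $K\ge2$, $\epsilon\in[0,1)$, and $T\ge1$, and every policy $\pi$, some Bernoulli instance $\nu$ satisfies
\[
R_T(\pi,\nu)\ge\frac1{50}\min\left\{T,\ \sqrt{KT}+\frac{K}{1-\epsilon}\right\}.
\]
\end{corollary}

\subsection{Comparison with Earlier Proofs}

For the erasure term, the proof in~\cite{karakas25} conditions on a binomial event and on the initial arm, and restricts attention to half of the arms. It then passes to a policy that ignores rewards, uses a genie to reach a min--max problem over partitions, and ends with Yao's principle. Here, inequality~\eqref{eq:count} takes the place of all these steps.

The shortest route we can assemble from existing parts is to adapt the count of~\cite{guan} to arm erasures and append the classical proof from~\cite{auer02,garivier}. The present proof saves the following over that route:
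\begin{itemize}
    \item \textbf{The second family of instances.} That route sets up deterministic instances for one term and Bernoulli instances for the other. Here the setup is done once, and only $\delta$ changes.
    \item \textbf{The coupling.} That route compares the true run with an all-zero run until the hidden arm is found. Here it is enough that an empty product equals $1$.
    \item \textbf{The information-theoretic lemmas.} That route needs the KL chain rule and Pinsker's inequality. Here we take the logarithm of a product and apply AM--GM.
\end{itemize}

\section{Discussion and Future Work}
\label{sec:conclusion}

The proof shows why acknowledgments cannot lower this bound. They reveal part of $\omega$, which carries no information about the position of the best arm, and they do not make deliveries more frequent. The channel enters only through the expected number of deliveries in~\eqref{eq:count}. So the proof also applies to correlated or time-varying erasures, provided they are drawn independently of the instance and the reward noise, and $\mathbb P[e_t=0]\le1-\epsilon$ for every $t$.

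We have not optimized the constants. A further question is whether the same calculation gives sharp bounds for several agents with unequal channels~\cite{hanna24}.

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

\noindent\textit{1) Write down the likelihood ratio.}
Fix $\delta\in(0,1]$. In instance $\nu_i$, arm $i$ is Bernoulli with mean $(1+\delta)/2$ and the other arms are Bernoulli with mean $1/2$. Draw a uniform arm $I$ independently of $\omega$, run $\pi$ on $\nu_I$, and let $w_t=\mathbb P[\tilde a_t\ne I]$. Each miss costs $\delta/2$, so
\begin{equation}
\label{eq:regret}
\max_i R_T(\pi,\nu_i)\ \ge\ \frac\delta2\sum_{t=1}^T w_t .
\end{equation}
Let $\mathbb P_0$ and $\mathbb E_0$ refer to the same experiment with $\delta=0$. There the rewards are fair bits independent of $(I,\omega)$, so by Remark~\ref{rem:feedback}, $I$ is independent of the whole sequence of pulled arms and rewards. Given $(I,\omega)$, a reward string $r_1,\dots,r_t$ has probability $2^{-t}$ under $\mathbb P_0$ and probability $2^{-t}L_t$ under $\mathbb P$, where
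\[
L_t=\prod_{s\le t:\ \tilde a_s=I}\bigl(1+\delta(2r_s-1)\bigr).
\]
Therefore
\begin{equation}
\label{eq:ratio}
\mathbb E_0[L_t]=1
\qquad\text{and}\qquad
\mathbb E_0\bigl[L_t\,\mathbf 1\{\tilde a_t\ne I\}\bigr]=w_t .
\end{equation}

\smallskip
\noindent\textit{2) Count deliveries.}
If $I\notin\{\tilde a_1,\dots,\tilde a_t\}$, then $L_t=1$. The agent changes arms only on a delivery, so this set has at most $1+\sum_{s=2}^t(1-e_s)$ elements. By~\eqref{eq:ratio} and the independence of $I$,
\begin{equation}
\label{eq:count}
w_t\ \ge\ \mathbb P_0\bigl[I\notin\{\tilde a_1,\dots,\tilde a_t\}\bigr]\ \ge\ 1-\frac1K-\frac{(t-1)(1-\epsilon)}{K}.
\end{equation}
This is at least $1-\frac12-\frac14=\frac14$ in each of the first $\bigl\lceil\frac{K}{4(1-\epsilon)}\bigr\rceil\le T$ rounds. With $\delta=1$, \eqref{eq:regret} gives an instance with regret at least $\frac{K}{32(1-\epsilon)}$.

\smallskip
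\noindent\textit{3) Apply AM--GM.}
Now take $\delta^2=\frac{K}{4T}\le1-\epsilon\le\frac12$. Under $\mathbb P_0$, each round contributes to $L_t$ the factor $1+\delta$ with probability $\frac1{2K}$, the factor $1-\delta$ with probability $\frac1{2K}$, and no factor otherwise. By concavity, $\log_2(1-y)\ge-2y$ on $[0,\frac12]$, so for $t\le T$,
\[
\mathbb E_0[\log_2L_t]=\frac{t}{2K}\log_2(1-\delta^2)\ \ge\ -\frac{T\delta^2}{K}=-\frac14 .
\]
Apply the AM--GM inequality $\mathbb E_0[Z]\ge2^{\mathbb E_0[\log_2Z]}$ to $Z=4^{\mathbf 1\{\tilde a_t\ne I\}}L_t>0$. Using~\eqref{eq:ratio} and $\mathbb P_0[\tilde a_t\ne I]=1-\frac1K$, we get
\[
1+3w_t=\mathbb E_0[Z]\ \ge\ 2^{\,2(1-1/K)-1/4}\ \ge\ 2^{3/4}\ >\ \frac53 .
\]
Thus $w_t\ge\frac29$ for all $t\le T$, and \eqref{eq:regret} gives an instance with regret at least $\delta T/9=\sqrt{KT}/18$.

\smallskip
\noindent\textit{4) Combine.}
The larger $R$ of these two regrets satisfies $50R=18R+32R\ge\sqrt{KT}+\frac{K}{1-\epsilon}$. \hfill$\blacksquare$

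\section{Proof of Corollary~\ref{cor:all}}
\label{apx:all}

Appx.~\ref{apx:main} uses its assumptions on $\epsilon$ and $T$ only through $T\ge\frac{K}{4(1-\epsilon)}$ in Step~2 and $T\ge\frac K2$ in Step~3. If both hold, that proof applies unchanged. If the first fails, \eqref{eq:count} gives $w_t\ge\frac14$ for all $t\le T$. If the second fails, \eqref{eq:count} gives $w_t\ge1-\frac tK\ge\frac12$ for all $t\le T$. In either case, \eqref{eq:regret} with $\delta=1$ gives an instance with regret at least $T/8$. \hfill$\blacksquare$

\end{document}
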